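# Real-root-induced dominance for scalar delay equations with few sign changes: A sharp bound on the non-real spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers scalar linear functional differential equations of order $n\ge1$, retarded or neutral, whose delay kernel combines discrete and distributed delays and changes sign at most $m\le n$ times. Such an equation has at most $n+m+1$ real characteristic roots. We prove that if it has at least $\max(n+m,2m+1)$ of them, counted with multiplicity, then the real part of every non-real root is at most the largest of $m+1$ explicit averages of the real roots. In particular, the largest real root is dominant. The bound does not involve the delays, it is optimal in terms of these averages, and its equality case is determined. Neither the condition $m\le n$ nor the required number of real roots can be relaxed. For the first-order neutral equation with one delay and three real roots, the non-real spectrum lies between the median and the mean of these roots. The result is applied to the derivative-free stabilization of a Hopfield neuron.

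## 1. Introduction

We study the scalar functional differential equation

$$P(D)y(t)+\sum_{j=1}^{r}Q_j(D)y(t-\tau_j)+\int_{(0,\tau]}y(t-\theta)\,d\eta(\theta)=0,\tag{1.1}$$

where $D=d/dt$, the real polynomial $P$ is monic of degree $n\ge1$, the $Q_j$ are real polynomials, $0<\tau_1<\dots<\tau_r\le\tau$, and $\eta$ is a finite signed measure. Its characteristic function is

$$\Delta(s)=P(s)+\sum_{j=1}^{r}Q_j(s)e^{-\tau_js}+\int_{(0,\tau]}e^{-s\theta}\,d\eta(\theta).\tag{1.2}$$

A controller with finitely many gains can place only finitely many roots of $\Delta$. The decay rate of the closed loop is therefore prescribed only if the placed roots control all the others.

Two mechanisms of this kind underlie *partial pole placement*. The first is *multiplicity-induced dominance* (MID). For retarded or neutral equations with one delay, a real root of maximal multiplicity is dominant [4, 11], while lower multiplicities require further conditions [5]. Fueyo et al. [7] proved that a triple real root of the first-order retarded equation with two delays is strictly dominant. A test of a different nature, for a simple real root and several delays, is given in [6].

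The second mechanism is *coexisting-real-roots-induced dominance* (CRRID), which avoids the sensitivity of multiple roots. It was established for $P(s)+\beta e^{-\tau s}$ in [1, 2] and studied for second-order equations with equidistributed roots in [16]. The result closest to ours is due to Tamekue, Boussaada and Trabelsi [17, Theorem 3.1], following [15, Theorem 5]: if

$$\Delta(s)=s+a+e^{-\tau s}(\alpha s+\beta)\tag{1.3}$$

has three real roots $s_3<s_2<s_1$, then $s_1$ is strictly dominant. This statement concerns one delay, and it does not say how far the other roots are from $s_1$.

Our contributions are the following. First, we prove the CRRID property for (1.1) in every order, with several or distributed delays and arbitrarily located real roots, provided the delay kernel has at most $m\le n$ sign changes. For discrete delays, it is enough that the $Q_j$ have $m+1$ coefficients in total. Second, we replace dominance by a quantitative bound. If $s_1\ge\dots\ge s_N$ are the real roots and $N\ge\max(n+m,2m+1)$, then every non-real root satisfies

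$$\Re s\le\max_{0\le j\le m}\ \frac{s_{N-m-j}+\dots+s_{N-m+j}}{2j+1}.$$

For (1.3), the non-real roots lie between the vertical lines through $s_2$ and $(s_1+s_2+s_3)/3$, and no narrower strip works for all delays. Third, we determine the equality case, show that the bound is optimal in terms of these averages, and show that the hypotheses on $m$ and $N$ cannot be weakened. Finally, we derive an asymptotic expansion of the solutions.

The proof uses classical tools: the Wronskian criterion for Chebyshev systems [10, 13] and the determinantal solutions of the Toda lattice [12]. Related positivity conditions on impulse responses appear in [8]. Its two main steps are a maximum principle for the Toda variables and an integral identity. The latter plays the role that the Green–Hille transform plays for Kummer functions in [4].

Section 2 fixes the setting and collects preliminary lemmas. Section 3 contains the main results and their proofs. Section 4 treats a neural example, and Section 5 discusses what remains open.

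## 2. Problem settings and prerequisites

Roots and zeros are counted with multiplicity. A root $s_0$ is *dominant* if $\Re s\le\Re s_0$ for every root $s\ne s_0$, and *strictly dominant* if these inequalities are strict. We write $W$ for the Wronskian.

We use the Pólya–Szegő bound [14, Part Three, Problem 206.2]. A non-zero quasipolynomial with $d+1$ coefficients and delays in $[0,\tau]$ has at most $d+\tau\ell/(2\pi)$ zeros in a closed horizontal strip of width $\ell\ge0$. Consequently, let $\eta=0$, and fix $n\ge0$, the delays, and degrees $d_j$ with $\sum_j(d_j+1)=m+1$. Then any $n+m+1$ real numbers are the roots of exactly one function (1.2) with $\deg Q_j=d_j$.

We also recall two facts from [3, Chapter 12] about $P(s)+Q(s)e^{-\tau s}$, where $Q$ has leading coefficient $\alpha$. If $\deg Q=\deg P$, there are non-real roots whose real parts tend to $\tau^{-1}\ln|\alpha|$. If $\deg Q>\deg P$, there are non-real roots whose real parts tend to $+\infty$.

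The *delay kernel* of (1.1) is the functional

$$K(\phi)=\sum_{j=1}^r\big(Q_j(-D)\phi\big)(\tau_j)+\int_{(0,\tau]}\phi\,d\eta\qquad(\phi\in C^\infty(\mathbb R)).$$

**Definition 2.1.** The kernel has *at most $m$ sign changes* if there exist a real polynomial $q$ of degree at most $m$, with all its roots in $(0,\infty)$, and a non-zero finite positive measure $\rho$ on $(0,\tau]$, such that $K(q\phi)=\int\phi\,d\rho$ for all $\phi$.

The following kernels satisfy this definition.

- *Discrete delays.* Let $\eta=0$, $\deg Q_j=d_j\ge0$ and $\sum_j(d_j+1)=m+1$. Take $q=\pm(\theta-\tau_1)^{d_1}\prod_{j\ge2}(\theta-\tau_j)^{d_j+1}$. In particular, (1.3) corresponds to $n=m=1$.
- *Measures.* Let all $Q_j$ vanish, and let $\eta\neq0$ have alternating signs on $m+1$ consecutive intervals covering $(0,\tau]$. Take $q$ vanishing at the division points. If $q\eta=0$, then $\eta$ consists of at most $m$ atoms and the previous case applies.

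Mixed kernels are allowed as well. In every case $q$ must vanish at $\tau_j$ to order at least $\deg Q_j$, so the degrees of the non-zero $Q_j$ add up to at most $m$.

**Lemma 2.2 (Kernels and Chebyshev systems).** *Let $u_0,\dots,u_m$ be real entire functions, and put $W_k=W(u_0,\dots,u_k)$. Assume that on $(0,\infty)$ the functions $W_0,\dots,W_{m-1}$ do not vanish and $W_m\not\equiv0$ does not change sign. Suppose that $K$ has at most $m$ sign changes and annihilates $u_0,\dots,u_m$. Then $W_m$ has a zero in $(0,\infty)$. Moreover:*

- *if $m=0$, then $K$ is a measure carried by the zeros of $W_0$;*
- *if $m\ge1$, then $K(\phi)=(Q(-D)\phi)(\theta_0)$, where $W_m(\theta_0)=0$ and $\deg Q=m$.*

*Proof.* For $k\le m$, let $M_k$ be the monic differential operator of order $k$ that annihilates $u_0,\dots,u_{k-1}$. Put $\chi_k=M_ku_k=W_k/W_{k-1}$, with $W_{-1}=1$. For $k<m$ one has $M_{k+1}y=\chi_k\,(M_ky/\chi_k)'$. By Rolle's theorem, at most one positive zero is lost in passing from $M_ky$ to $M_{k+1}y$.

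Let $p=\deg q$. It follows that a non-trivial combination of $u_0,\dots,u_{p-1}$ has at most $p-1$ positive zeros. We can therefore choose $y=u_p+\sum_{k<p}c_ku_k$ vanishing at the roots of $q$. Thus $y=q\phi$ with $\phi$ entire, and $M_py=\chi_p$ does not change sign.

Let $\theta_0>0$ be a zero of $\phi$. Together with the roots of $q$, it gives $p+1$ zeros of $y$. If these were not all equal, Rolle's theorem would give two distinct zeros of $M_{p-1}y$, and $M_py$ would change sign between them. Hence $q=c(\theta-\theta_0)^p$, so $\phi$ and $M_py$ vanish to the same order at $\theta_0$. This forces $p=m$ and $W_m(\theta_0)=0$, and the order is even.

So $\phi$ does not change sign on $(0,\infty)$. Since $0=K(y)=\int\phi\,d\rho$, the non-zero measure $\rho$ is carried by the zeros of $\phi$. This proves the first assertion and the case $m=0$. If $m\ge1$, the zero $\theta_0$ is unique and $\rho$ is a point mass at $\theta_0$. Taylor's formula then gives the form of $K$. ∎

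For a list $\Lambda=(\lambda_1,\dots,\lambda_N)$ of complex numbers with mean $\langle\Lambda\rangle$, set

$$w_\Lambda(z)=\prod_i(z-\lambda_i),\qquad g_\Lambda(t)=\frac1{2\pi i}\oint\frac{e^{zt}}{w_\Lambda(z)}\,dz,$$

where the contour surrounds $\Lambda$. Thus $g=g_\Lambda$ solves $w_\Lambda(D)g=0$, vanishes at $0$ to order $N-1$, and satisfies $g^{(N-1)}(0)=1$. Define

$$H_0=1,\qquad H_k=H_k(\Lambda;t)=W(g^{(k-1)},\dots,g',g).$$

Note that $H_{N+1}=0$.

**Lemma 2.3.** *Let $1\le k\le N$. There is a constant $c_{k,N}>0$ such that*

$$H_k=c_{k,N}\,t^{k(N-k)}e^{k\langle\Lambda\rangle t}\big(1+O(t^2)\big)\qquad(t\to0).\tag{2.1}$$

*If the $\lambda_i$ are distinct, then*

$$H_k=\sum_{|I|=k}\frac{\exp\big(t\sum_{i\in I}\lambda_i\big)}{\prod_{i\in I,\ j\notin I}(\lambda_i-\lambda_j)}.\tag{2.2}$$

*If the $\lambda_i$ are real, then $H_k>0$ on $(0,\infty)$.*

*Proof.* Translating $\Lambda$ by $c$ multiplies $g$ by $e^{ct}$ and $H_k$ by $e^{kct}$. If $\langle\Lambda\rangle=0$, then $g=t^{N-1}/(N-1)!+O(t^{N+1})$. Hence (2.1) follows from multilinearity and the formula

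$$W(t^{e_1},\dots,t^{e_k})=t^{\sum_i e_i-k(k-1)/2}\prod_{i<j}(e_j-e_i).$$

Identity (2.2) is the Cauchy–Binet formula applied to $g=\sum_ie^{\lambda_it}/w_\Lambda'(\lambda_i)$.

Let $\Lambda$ be real, and suppose $H_k(t_0)=0$ with $t_0>0$. Then a non-trivial combination of $g,\dots,g^{(k-1)}$ has $k$ zeros at $t_0$ and $N-k$ zeros at $0$. This is impossible, since a non-zero solution of $w_\Lambda(D)y=0$ has at most $N-1$ real zeros. The sign of $H_k$ is given by (2.1). ∎

For real $\lambda_1\ge\dots\ge\lambda_N$, $t>0$ and $1\le k\le N$, put $v_0=0$ and

$$v_k=\frac{H_k'}{H_k},\qquad h_k=\frac{H_k}{H_{k-1}},\qquad b_k=\frac{h_k'}{h_k}=v_k-v_{k-1},\qquad a_k=\frac{H_{k+1}H_{k-1}}{H_k^2}.$$

Let $L_0=\mathrm{Id}$ and $L_ky=W(g^{(k-1)},\dots,g,y)/H_k$. This is the monic operator of order $k$ that annihilates $g,\dots,g^{(k-1)}$.

**Lemma 2.4 (Toda relations).** *For $1\le k\le N$,*

$$L_k=(D-b_k)L_{k-1},\qquad DL_k-L_kD=a_kL_{k-1},\qquad v_k'=-a_k.\tag{2.3}$$

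*Moreover, $v_k(t)\ge\lambda_1+\dots+\lambda_k=\lim_{t\to\infty}v_k(t)$.*

*Proof.* One has $L_{k-1}g^{(k-1)}=(-1)^{k-1}h_k$. So $(D-b_k)L_{k-1}$ annihilates $g,\dots,g^{(k-1)}$, and it equals $L_k$. In particular, $L_k=D^k-v_kD^{k-1}+\cdots$.

The commutator $DL_k-L_kD$ has order at most $k-1$, its coefficient of $D^{k-1}$ is $-v_k'$, and it annihilates $g,\dots,g^{(k-2)}$. It therefore equals $-v_k'L_{k-1}$. Evaluating at $g^{(k-1)}$ gives $v_k'=-a_k$.

For distinct $\lambda_i$, the limit of $v_k$ follows from (2.2), and the lower bound follows because $v_k$ is non-increasing. By continuity, the lower bound holds for every real $\Lambda$. Finally, $H_k$ is always an exponential polynomial whose exponents are sums of $k$ entries of $\Lambda$. So $v_k$ converges to one of these sums, which must be the largest. ∎

The next lemma connects these functions with $\Delta$.

**Lemma 2.5.** *Let $-\lambda_1,\dots,-\lambda_N$ be roots of $\Delta$, real or not, with $N\ge n+1$. Then*

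$$K(g_\Lambda^{(j)})=0\quad(0\le j\le N-n-2),\qquad K(g_\Lambda^{(N-n-1)})=(-1)^{n+1}.\tag{2.4}$$

*If $K$ has at most $m$ sign changes, then $\Delta$ has at most $n+m+1$ real roots.*

*Proof.* The functional $\mathcal L(\phi)=(P(-D)\phi)(0)+K(\phi)$ satisfies $\mathcal L(e^{-s\,\cdot})=\Delta(s)$. Differentiating in $s$ shows that it annihilates every solution of $w_\Lambda(D)y=0$. Since $g_\Lambda^{(j)}$ starts with the term $t^{N-1-j}/(N-1-j)!$, we obtain (2.4).

If there were $n+m+2$ real roots, $K$ would annihilate $g,\dots,g^{(m)}$. This contradicts Lemma 2.2, because $H_1,\dots,H_{m+1}$ are positive. ∎

## 3. Main results

Section 3.1 states the main theorem and its consequences, and Section 3.2 proves it. Section 3.3 addresses sharpness, and Section 3.4 gives the time-domain estimates.

### 3.1. Assigning $n+m$ or $n+m+1$ real spectral values

Given real numbers $s_1\ge\dots\ge s_N$ with $N\ge2m+1$, define the centred means and their maximum by

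$$\mu_j=\frac1{2j+1}\sum_{i=N-m-j}^{N-m+j}s_i\quad(0\le j\le m),\qquad\sigma=\max_{0\le j\le m}\mu_j.\tag{3.1}$$

**Theorem 3.1 (Location of the non-real spectrum).** *Assume that the kernel of (1.1) has at most $m\le n$ sign changes. Let $s_1\ge\dots\ge s_N$ be the real roots of $\Delta$, and assume that $N\ge\max(n+m,2m+1)$. Then every non-real root $s$ satisfies*

$$\Re s\le\sigma.\tag{3.2}$$

*Equality holds for some non-real root if and only if the following three conditions hold: $m=n$; the equation has a single delay, $\Delta(s)=P(s)+Q(s)e^{-\tau_1s}$ with $\deg Q=n$; and the real roots are symmetric about $s_{n+1}$.*

Before giving the proof, we record two consequences.

**Corollary 3.2 (Dominance of the largest real root).** *Under the assumptions of Theorem 3.1, $s_1$ is dominant. It is strictly dominant unless $\Delta$ is neutral with a single delay and $s_1$ has multiplicity $2n+1$.*

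*Proof.* One has $\sigma\le s_1$. If a non-real root has real part $s_1$, we are in the equality case. Then $\sigma=s_{n+1}=s_1$, and by symmetry all real roots coincide. ∎

This contains [17, Theorem 3.1], as well as the dominance results of [4, 7, 11] for roots of maximal multiplicity. If $m<n$, it suffices to assign $n+m$ real roots. The largest of them is then dominant exactly when no real root lies to its right. If the gaps $s_i-s_{i+1}$ are non-decreasing in $i$, then $\sigma=s_{N-m}$, so the $N-m$ largest real roots all dominate the non-real spectrum.

**Corollary 3.3 (Neutral equations with one delay).** *Let $\Delta(s)=P(s)+Q(s)e^{-\tau s}$, with $\deg Q=n$, have $2n+1$ real roots. Then every non-real root satisfies*

$$\min_j\mu_j\le\Re s\le\max_j\mu_j.$$

*In particular, if (1.3) has three real roots $s_3\le s_2\le s_1$, then $\Re s$ lies between $s_2$ and $(s_1+s_2+s_3)/3$, and*

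$$s_1-\Re s\ge\tfrac23(s_1-s_2).$$

*Proof.* Apply (3.2) to $\Delta$ and to $e^{-\tau s}\Delta(-s)=Q(-s)+P(-s)e^{-\tau s}$, normalized so that its non-delayed part is monic. ∎

For symmetric real roots all the $\mu_j$ coincide, so the non-real spectrum lies on the axis of symmetry. For $n=1$ this is the vertical line found in [17, Corollary 3.8].

### 3.2. Proof of the main theorem

Throughout this section, $\lambda_1\ge\dots\ge\lambda_N$ are real. For $2k-1\le N$, set

$$\gamma_k=\min_{0\le j\le k-1}\frac1{2j+1}\sum_{i=k-j}^{k+j}\lambda_i.$$

Comparing windows of equal length shows that $\gamma_{k-1}\ge\gamma_k$.

**Proposition 3.4 (Maximum principle).** *If $2k-1\le N$, then $b_k\ge\gamma_k$ on $(0,\infty)$. If $b_k$ is constant, then $N=2k-1$ and $\Lambda$ is symmetric about $\lambda_k$.*

*Proof.* For $-1\le j\le k-1$, put

$$\psi_j=v_{k+j}-v_{k-1-j}-(2j+1)\gamma_k.$$

Then $\psi_0=b_k-\gamma_k=-\psi_{-1}$. Let $\delta_i=v_{i+1}-2v_i+v_{i-1}$, so that $a_i'=a_i\delta_i$ for $1\le i\le N-1$.

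Fix $0\le j\le k-2$, and write $p=k+j$ and $l=k-1-j$. By (2.3), $\psi_j'=a_l-a_p$ and $\psi_j''=a_l\delta_l-a_p\delta_p$. Since $\delta_p-\delta_l=\psi_{j+1}-2\psi_j+\psi_{j-1}$, we obtain

$$\psi_j''-\delta_l\psi_j'+a_p\,(\psi_{j+1}-2\psi_j+\psi_{j-1})=0,\qquad a_p>0.\tag{3.3}$$

We next examine the boundary values, for $0\le j\le k-1$. Lemma 2.4 gives $\psi_{k-1}\ge0$ on $(0,\infty)$ and $\lim_{t\to\infty}\psi_j\ge0$. By (2.1),

$$\frac{\psi_j(t)}{2j+1}=\frac{N-2k+1}{t}+\langle\Lambda\rangle-\gamma_k+O(t)\qquad(t\to0).\tag{3.4}$$

This tends to $+\infty$ if $N>2k-1$, and to $\langle\Lambda\rangle-\gamma_k\ge0$ if $N=2k-1$.

Suppose that the infimum of $\psi_j(t)/(2j+1)$ over $0\le j\le k-1$ and $t>0$ is negative, say $-\varepsilon$. It is then attained at some $(j,t_0)$. Take $j$ as large as possible; necessarily $j\le k-2$. At $t_0$ one has

$$\psi_j'=0,\qquad\psi_j''\ge0,\qquad\psi_{j+1}>-(2j+3)\varepsilon,\qquad\psi_{j-1}\ge-(2j-1)\varepsilon.$$

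For $j=0$, the last inequality holds because $\psi_{-1}=-\psi_0$. The left side of (3.3) is then positive, a contradiction. Hence $\psi_0\ge0$.

If $\psi_0$ is constant, (3.4) gives $N=2k-1$, and (3.3) gives $\psi_j\equiv(2j+1)\psi_0$ by induction on $j$. Letting $t\to\infty$ shows that all the centred means at index $k$ are equal. This is the claimed symmetry. ∎

We now adjoin a non-real number $\lambda=\xi+i\omega$ and its conjugate to $\Lambda$. Write

$$f=g_{\Lambda\cup\{\lambda\}},\quad F=g_{\Lambda\cup\{\lambda,\bar\lambda\}},\quad X_k=H_k(\Lambda\cup\{\lambda\};\cdot),\quad J_k=H_k(\Lambda\cup\{\lambda,\bar\lambda\};\cdot).$$

The function $F$ is real, and

$$f=F'-\bar\lambda F,\qquad f'=\lambda f+g,\qquad g=F''-2\xi F'+|\lambda|^2F.$$

Column operations therefore give

$$X_k=W(g^{(k-2)},\dots,g,f)=H_{k-1}L_{k-1}f,\qquad J_{k+1}=W(g^{(k-2)},\dots,g,F',F).\tag{3.5}$$

**Proposition 3.5 (Integral identity).** *Let $1\le k\le N$ and $E_k=|X_k|^2/(H_{k-1}H_k)$. For $t>0$,*

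$$\frac{2J_k(t)}{H_{k-1}(t)}=E_k(t)+\int_0^te^{\xi(t-\theta)}\big(b_k(\theta)-\xi\big)E_k(\theta)\,d\theta.\tag{3.6}$$

*If $X_k(t)=0$, then $J_k(t)=0$.*

*Proof.* Put $x_k=L_{k-1}f$ and $A_k=J_k/H_{k-1}$. Then $E_k=|x_k|^2/h_k$. Applying (2.3) to $f$, and using $L_kg=0$, we get

$$x_k'=b_kx_k+x_{k+1},\qquad x_{k+1}'=\lambda x_{k+1}+a_kx_k.\tag{3.7}$$

We use Jacobi's identity $W\big(W(U,y),W(U,z)\big)=W(U)\,W(U,y,z)$ with $U=(g^{(k-2)},\dots,g)$, $y=\bar f$ and $z=f$. Since $W(U,\bar f,f)=2i\omega\,W(U,F',F)$, it yields $\Im(\bar X_kX_k')=\omega H_{k-1}J_{k+1}$. Equivalently,

$$\Im(\bar x_kx_{k+1})=\omega h_kA_{k+1}.\tag{3.8}$$

For $k\ge2$, (3.7) gives $b_kx_k+x_{k+1}=\lambda x_k+a_{k-1}x_{k-1}$. Multiply by $\bar x_k$ and take imaginary parts. Using (3.8) and $a_{k-1}h_{k-1}=h_k$, we find

$$E_k=A_k+A_{k+1}.\tag{3.9}$$

For $k=1$, the same computation applies to $b_1x_1+x_2=\lambda x_1+g$, because $\Im x_1=\omega A_1$ and $g=h_1$.

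Let $B=\Re(\bar x_kx_{k+1})/h_k$. Differentiating with the help of (3.7), (3.8) and $h_k'=b_kh_k$ gives

$$E_k'=b_kE_k+2B,\qquad A_{k+1}'=\xi A_{k+1}+B.$$

Hence $Z=E_k-2A_{k+1}=2A_k-E_k$ satisfies

$$Z'=\xi Z+(b_k-\xi)E_k.$$

By (2.1), $A_k$ and $E_k$ are $O(t^{N+1})$ and $b_k=O(1/t)$ as $t\to0$. Integration from $0$ gives (3.6). The last assertion follows from (3.8) and (3.9). ∎

*Proof of Theorem 3.1.* Set $\lambda_i=-s_{N+1-i}$, so that $\gamma_{m+1}=-\sigma$. Suppose that $s_0$ is a non-real root with $\Re s_0\ge\sigma$, and put $\lambda=-s_0$. By Proposition 3.4,

$$\xi\le\gamma_{m+1}\le\gamma_k\le b_k\qquad(1\le k\le m+1).\tag{3.10}$$

By (2.1), $E_k\not\equiv0$, and all the functions involved are real analytic on $(0,\infty)$. So (3.6) shows that $J_k\ge0$ and $J_k\not\equiv0$, and that $J_k>0$ on $(0,\infty)$ unless $b_k\equiv\xi$. For $k\le m$ one has $2k-1<N$, so $b_k$ is not constant and $J_k>0$.

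Apply Lemma 2.5 to the $N+2$ roots $s_1,\dots,s_N,s_0,\bar s_0$. Since $N\ge n+m$, the kernel annihilates $F,F',\dots,F^{(m)}$. The successive Wronskians of these functions are $\pm J_1,\dots,\pm J_{m+1}$. By Lemma 2.2, $J_{m+1}$ has a positive zero, and therefore $b_{m+1}\equiv\xi$. Now (3.10) gives $\Re s_0=\sigma$. This proves (3.2).

We continue with the same root $s_0$ to settle the equality case. By Proposition 3.4, $N=2m+1$ and the real roots are symmetric. By (3.6), $2J_{m+1}/H_m=E_{m+1}$. So at each positive zero $\theta_0$ of $J_{m+1}$, the functional $\ell_{\theta_0}(\phi)=(L_m\phi)(\theta_0)$ annihilates $f,\bar f,g,\dots,g^{(m-1)}$. These functions span the same space as $F,\dots,F^{(m+1)}$.

If $m=0$, Lemma 2.2 shows that $K$ is a finite combination of the functionals $\ell_{\theta_0}$. If $m\ge1$, it shows that $K$ depends only on the derivatives of order at most $m$ at one such point $\theta_0$. Both $K$ and $\ell_{\theta_0}$ annihilate $F,\dots,F^{(m-1)}$, whose Wronskian does not vanish, so they are proportional.

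In either case $K(F^{(m+1)})=0$. By (2.4), this excludes $N=n+m$. Hence $N=n+m+1$, so $m=n\ge1$, and Lemma 2.2 gives the single-delay form with $\deg Q=n$.

Conversely, suppose the three conditions hold. Non-real roots exist, and by Corollary 3.3, which relies only on (3.2), they all lie on $\Re s=\sigma$. ∎

### 3.3. On the sharpness of the bound and of the assumptions

We first express single-delay quasipolynomials through the functions $H_k$.

**Lemma 3.6.** *Let $n,m\ge0$. Let $\Delta(s)=P(s)+Q(s)e^{-\tau s}$, with $\deg Q=m$ and leading coefficient $\alpha$, have $N=n+m+1$ real roots $s_i$. Let $\Lambda$ be the list of the $-s_i$. Then $\alpha=(-1)^{n+1}/h_{m+1}(\tau)$, and*

$$\Delta(s)=\frac{H_{m+1}(\Lambda\cup\{-s\};\tau)}{H_{m+1}(\Lambda;\tau)}\prod_{i=1}^N(s-s_i).\tag{3.11}$$

*Proof.* By (2.4), $K$ annihilates $g,\dots,g^{(m-1)}$, so $K(\phi)=(-1)^m\alpha\,(L_m\phi)(\tau)$. The second identity in (2.4) gives the value of $\alpha$.

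For non-real $\lambda$, the function $f-e^{\lambda t}/w_\Lambda(\lambda)$ solves $w_\Lambda(D)y=0$, and $f$ vanishes at $0$ to order $N>n$. Hence $\Delta(-\lambda)/w_\Lambda(\lambda)=\mathcal L(f)=K(f)$. By (3.5), this is (3.11) for non-real $s$, and the general case follows by continuity. ∎

**Theorem 3.7 (Optimality of the bound).** *Let $n\ge1$ and $0\le m\le n$.*

1. *Fix real numbers $\mu_0,\dots,\mu_m$, an index $j$ and $\varepsilon>0$. There is a single-delay $\Delta$ with $\deg Q=m$ and $n+m+1$ distinct real roots, whose centred means are these numbers, and which has a non-real root with $|\Re s-\mu_j|<\varepsilon$. Thus $\sigma$ cannot be replaced by a smaller function of $\mu_0,\dots,\mu_m$.*
2. *Let $m=n$, and fix the $2n+1$ real roots of the single-delay equation. Every number strictly between $\mu_0$ and $\mu_n$ is a limit of real parts of non-real roots for some delay. In particular, for (1.3) the strip in Corollary 3.3 is optimal for every triple of real roots.*

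*Proof.* Consider first the single-delay neutral equation of order $j\ge0$ with $2j+1$ given real roots. If $-\lambda$ is a non-real root, then $X_{j+1}(\tau)=0$ by (3.11). Proposition 3.5 then shows that $\xi$ is a weighted average of $b_{j+1}$ over $(0,\tau)$. By (2.1), $b_{j+1}(t)\to\langle\Lambda\rangle$ as $t\to0$. Consequently, *as $\tau\to0$, the real parts of the non-real roots tend uniformly to the mean of the real roots.*

For assertion 2, note that $\tau^{-1}\ln|\alpha|=-\tau^{-1}\ln h_{n+1}(\tau)$ is a limit of real parts of non-real roots and is continuous in $\tau$. It tends to $\mu_n$ as $\tau\to0$, by the observation above. It tends to $\mu_0$ as $\tau\to\infty$, because $b_{n+1}\to\lambda_{n+1}$. The intermediate value theorem concludes.

For assertion 1, the means fix only $s_{n+1}$ and the midpoints of the pairs $(s_{n+1-i},s_{n+1+i})$, $1\le i\le m$. The widths of these pairs and the $n-m$ largest roots are free. Choose the $2j+1$ central roots, distinct and with the required means. Fix $\tau$ so small that the neutral equation of order $j$ with these roots has a non-real root with $|\Re s-\mu_j|<\varepsilon$.

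If $\Lambda'$ has $N'$ distinct entries, (2.2) gives, as $R\to\infty$,

$$2R^{N'+1}e^{-\tau(c+R)}H_{k+1}(\Lambda'\cup\{c+R,c-R\};\tau)\to H_k(\Lambda';\tau),$$

$$R^kH_k(\Lambda'\cup\{-R\};\tau)\to H_k(\Lambda';\tau).$$

When $\Lambda'$ consists of fixed real entries and one non-real entry $-s$, the convergence is locally uniform in $s$.

Add the remaining $m-j$ pairs one at a time, each wide enough. Then add $n-m$ sufficiently large positive roots, one at a time. By (3.11) and Hurwitz's theorem, a non-real root with $|\Re s-\mu_j|<\varepsilon$ persists at each step. ∎

**Theorem 3.8 (Necessity of the assumptions).** *Let $n\ge1$, and consider one of the following cases:*

*(a) $m>n$ and $N=n+m+1$;  (b) $m=n$ and $N=2n$;  (c) $m<n$ and $N=n+m-1$.*

*Given $N$ distinct real numbers and $C\in\mathbb R$, there is an equation (1.1), of retarded or neutral type and with at most $m$ sign changes, whose real roots are exactly these numbers and which has a non-real root with $\Re s>C$.*

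*Proof.* (a) The interpolant $P+Qe^{-\tau s}$ with $\deg Q=m$ has a non-real root with $\Re s>C$. Replace each $s^je^{-\tau s}$ by $\big((1-e^{-\varepsilon s})/\varepsilon\big)^je^{-\tau s}$ and interpolate again. The result is a retarded quasipolynomial with $m+1$ delayed terms. It converges locally uniformly to the first one as $\varepsilon\to0$, so Hurwitz's theorem applies. By Lemma 2.5, it has no further real roots.

(b) Let $\Delta_0$ and $\Delta_1$ be the single-delay interpolants with $(\deg P,\deg Q)=(n,n-1)$ and $(n-1,n)$, respectively. Choose $c$ so that the neutral coefficient $\alpha$ of $\Delta_0+c\Delta_1$ satisfies $(-1)^n\alpha>e^{C\tau}$. Then there are non-real roots with $\Re s>C$. The function is positive near $\pm\infty$, so its number of real roots is even. By Lemma 2.5, this number is $2n$.

(c) Prescribe in addition a pair $x\pm i\omega$ with $x>C$ and $0<\omega<\pi/\tau$. This imposes $n+m+1$ real linear conditions on the $n+m+2$ coefficients of $P+Qe^{-\tau s}$, so there is a non-zero solution. The Pólya–Szegő bound in the strip $|\Im s|\le\omega$ shows that $\deg P=n$ and $\deg Q=m$, and that there is no further real root. ∎

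### 3.4. Exponential estimates

By a solution of (1.1) we mean a function $y\in H^n_{\rm loc}([-\tau,\infty))$ that satisfies the equation for almost every $t>0$. Let $y_0$ be its restriction to $[-\tau,0]$.

**Theorem 3.9.** *Under the assumptions of Theorem 3.1, let $\sigma'>\sigma$ with $\Delta(\sigma')\ne0$. There is a constant $C$ such that every solution satisfies*

$$\Big|y(t)-\sum_{s_i>\sigma'}p_i(t)e^{s_it}\Big|\le Ce^{\sigma't}\|y_0\|_{H^n}\qquad(t\ge0).$$

*The sum runs over distinct real roots. Each $p_i$ is a polynomial of degree less than the multiplicity of $s_i$, with coefficients bounded by $C\|y_0\|_{H^n}$. In particular, if $N\ge2$ and $s_1$ is simple, then $|y(t)|\le C'e^{s_1t}\|y_0\|_{H^n}$ for some constant $C'$.*

*Proof.* At most one $Q_j$ has degree $n$, and none has larger degree. Hence, in each right half-plane,

$$s^{-n}\Delta(s)=1+\alpha e^{-\tau_js}+O(1/|s|),$$

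where the exponential term may be absent. If $\alpha\neq0$, Hurwitz's theorem gives non-real roots whose real parts tend to $\tau_j^{-1}\ln|\alpha|$. So $|\alpha|\le e^{\sigma\tau_j}$ by (3.2). It follows that $|\Delta(s)|\ge c|s|^n$, with $c>0$, for $\Re s\ge\sigma'$ and $|s|$ large.

Extend $y_0$ to $\tilde y\in H^n(-\tau,\infty)$, vanishing for $t\ge1$ and with comparable norm. Then $z=y-\tilde y$ has zero history and solves (1.1) with a forcing term $\zeta$. This term is supported in $[0,1+\tau]$ and satisfies $\|\zeta\|_{L^2}\le C\|y_0\|_{H^n}$. Solutions grow at most exponentially, so $\hat z=\hat\zeta/\Delta$ for large $\Re s$.

The function $\hat\zeta$ is entire, bounded on $\Re s\ge\sigma'$, and square integrable on vertical lines. Move the inversion contour to $\Re s=\sigma'$. By Theorem 3.1, only real roots are crossed, and their residues give the sum. Since $1/\Delta$ is square integrable on this line, the Cauchy–Schwarz inequality and Plancherel's theorem bound the remaining integral by $Ce^{\sigma't}\|\zeta\|_{L^2}$. The contribution of $\tilde y$ is absorbed in the constant.

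Finally, if $N\ge2$ and $s_1$ is simple, then $\sigma<s_1$, and we choose $\sigma'$ between $\max(\sigma,s_2)$ and $s_1$. ∎

The estimate in [17, Section 3.4] has the exponent $s_1+\varepsilon$. Theorem 3.9 removes this loss, at the price of a stronger norm on the initial data.

## 4. Application to the derivative-free stabilization of a one-layer neural network

Consider the unstable Hopfield neuron

$$\dot y(t)=-y(t)+2\tanh y(t)+I(t).$$

In [17, Section 4], the roots $-7,-8,-9$ are assigned to its linearization by a proportional-derivative controller with delay $\ln(5/4)$. Theorem 3.1 with $n=m=1$ also covers feedbacks $I(t)=-\int y(t-\theta)\,d\eta(\theta)$ with one sign change, whenever the closed loop has three real roots. Such a feedback describes an inhibitory and an excitatory pathway whose delay ranges do not overlap.

For an explicit design, take $I(t)=-k_1y(t-\tau_1)-k_2y(t-\tau_2)$, where, for $0<\kappa<1$,

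$$\tau_1=\ln\frac{9+\kappa}{8},\qquad\tau_2=\ln\frac{9+\kappa^{-1}}{8},\qquad k_1=\frac{8e^{-7\tau_1}}{1-\kappa^2},\qquad k_2=-\frac{8\kappa^2e^{-7\tau_2}}{1-\kappa^2}.$$

The characteristic function is $\Delta(s)=s-1+k_1e^{-\tau_1s}+k_2e^{-\tau_2s}$. For $l=0,1,2$, direct substitution gives

$$\Delta(-7-l)=-8-l+\frac{8\,\big(e^{l\tau_1}-\kappa^2e^{l\tau_2}\big)}{1-\kappa^2}=0.$$

By Theorem 3.1, every other root satisfies $\Re s<-8$. The closed loop is retarded, so the principle of linearized stability [9] makes the origin locally exponentially stable at every rate below $7$.

For example, $\kappa=1/3$ gives $\tau_1=\ln(7/6)$, $\tau_2=\ln(3/2)$, $k_1\approx3.06$ and $k_2\approx-0.059$. The same three roots are thus assigned without differentiating the state.

## 5. Discussion

For scalar equations whose kernel has at most $m\le n$ sign changes, $\max(n+m,2m+1)$ real roots confine the whole non-real spectrum to an explicit half-plane. The values of the delays and the shape of the kernel enter this bound only through the real roots.

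The bound is optimal as a function of the centred means, and for (1.3) it is optimal for each triple of roots. For a fixed configuration of roots in higher order it may be improvable, and the exact value is not determined here. The nonlinear conclusion of Section 4 is local, and systems of equations are not covered.

## References

[1] S. Amrane, F. Bedouhene, I. Boussaada, S.-I. Niculescu, *On qualitative properties of low-degree quasipolynomials: further remarks on the spectral abscissa and rightmost-roots assignment*, Bull. Math. Soc. Sci. Math. Roumanie 61 (2018), 361–381.

[2] F. Bedouhene, I. Boussaada, S.-I. Niculescu, *Real spectral values coexistence and their effect on the stability of time-delay systems: Vandermonde matrices and exponential decay*, C. R. Math. 358 (2020), 1011–1032.

[3] R. Bellman, K. L. Cooke, *Differential-Difference Equations*, Academic Press, 1963.

[4] I. Boussaada, G. Mazanti, S.-I. Niculescu, *The generic multiplicity-induced-dominancy property from retarded to neutral delay-differential equations: When delay-systems characteristics meet the zeros of Kummer functions*, C. R. Math. 360 (2022), 349–369.

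[5] I. Boussaada, G. Mazanti, S.-I. Niculescu, W. Michiels, *Decay rate assignment through multiple spectral values in delay systems*, IEEE Trans. Automat. Control 70 (2025), 830–844.

[6] M. V. S. Frasson, S. M. Verduyn Lunel, *Large time behaviour of linear functional differential equations*, Integral Equations Operator Theory 47 (2003), 91–121.

[7] S. Fueyo, G. Mazanti, I. Boussaada, Y. Chitour, S.-I. Niculescu, *On the pole placement of scalar linear delay systems with two delays*, IMA J. Math. Control Inform. 40 (2023), 81–105.

[8] C. Grussler, R. Sepulchre, *Variation diminishing linear time-invariant systems*, arXiv:2006.10030.

[9] J. K. Hale, S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

[10] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, 1968.

[11] G. Mazanti, I. Boussaada, S.-I. Niculescu, *Multiplicity-induced-dominancy for delay-differential equations of retarded type*, J. Differential Equations 286 (2021), 84–118.

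[12] J. Moser, *Finitely many mass points on the line under the influence of an exponential potential – an integrable system*, Lecture Notes in Physics 38, Springer, 1975, 467–497.

[13] G. Pólya, *On the mean-value theorem corresponding to a given linear homogeneous differential equation*, Trans. Amer. Math. Soc. 24 (1922), 312–324.

[14] G. Pólya, G. Szegő, *Problems and Theorems in Analysis I*, Springer, 1972.

[15] T. Schmoderer, I. Boussaada, S.-I. Niculescu, *On boundary control of the transport equation. Assigning real spectra & exponential decay*, IEEE Control Systems Letters, 2023.

[16] T. Schmoderer et al., *Insights on equidistributed real spectral values in second-order delay systems: perspectives in partial pole placement*, Systems Control Lett. 185 (2024), 105728.

[17] C. Tamekue, I. Boussaada, K. Trabelsi, *Prescribed exponential stabilization of scalar neutral differential equations: Application to neural control*, arXiv:2406.13730.
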